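# Sliding Window Maximization When Data Arrives Late

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Borassi et al. (PODS 2019) maximize subadditive, diversity and submodular objectives over sliding windows by one general approach, which needs items to arrive in timestamp order. We ask what each class must pay when items arrive late.

Suppose every item is less than $D$ steps late. For each integer $c\ge2$, a deterministic $\alpha$-approximate insertion-only summary for a subadditive objective yields ratio $\alpha/c-\epsilon$, using $O(cD^{1/c})$ summaries per guess of the optimum. The exponent is optimal. There is a subadditive objective with an exact summary of $O(c^2)$ items for which any ratio above $1/(c+1)$ requires $\Omega(D^{1/c}/c^2)$ bits, on windows of length at least $D\ge2^c$. The ten diversity objectives of Borassi et al. keep their ratio with $O(\log 2D)$ summaries per guess.

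Our main result is that *monotone submodular* objectives need no bound on the delay. Let $\Delta$ be the ratio between known upper and lower bounds on nonzero optimal values, and fix $\epsilon>0$. Under a cardinality constraint $k$, and for every arrival order, we deterministically obtain ratio $1/8-\epsilon$ with $O(k\log\Delta)$ stored items, and ratio $1/3-\epsilon$ with $\mathrm{poly}(k)\log\Delta$ stored items. For $p$-matchoids of rank $k$ we obtain ratio $\Omega(1/p)$ within the same space. To our knowledge, earlier guarantees for arbitrary order needed memory proportional to the window length or to the number of active items.

## 1 INTRODUCTION

A sliding window algorithm [10] reads a stream once and answers questions about its recent part, using much less memory than the window occupies. Most such algorithms assume that the item which arrived last is also the most recent. Data collected over a network does not behave this way: an item is stamped when it is created, and may be overtaken on its way to the algorithm [16]. The same disorder appears when items have different lifetimes [2, 17].

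*Sliding Window Frameworks.* Smooth histograms [4] and their extensions [8, 11, 14] run an insertion-only algorithm on a few suffixes of the stream. For maximization, Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [3] showed that two consecutive blocks per guess of the optimum suffice. Their approach handles subadditive, diversity and submodular objectives alike, and its summaries serve every window length at once.

All these arguments use the fact that a window is a suffix of the arrival sequence. With late items it is not. An item may land between two retained suffixes and show that a discarded one was needed after all, and this can happen repeatedly. We therefore ask: *how much approximation and space does lateness cost, and is the cost the same for the three classes of objectives?*

*Our Results.* The classes behave differently, as Table 1 shows.

For subadditive objectives we determine the trade-off. With delay below $D$, losing a factor of about $c$ takes $O(cD^{1/c})$ summaries per guess (Theorem 4.1). For some objectives, losing less than $c+1$ takes $\Omega(D^{1/c}/c^2)$ bits (Theorem 4.3). Hence no general constant-factor reduction has polylogarithmic overhead.

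For diversity objectives the ratio of [3] survives, with space logarithmic in $D$ (Theorem 4.4).

For monotone submodular objectives we obtain constant ratios in space independent of the delay, the window length and the stream length (Corollaries 5.7 and 5.8). Under a cardinality constraint, one choice of parameters matches the $O(k\log\Delta)$ space of [3], and another matches its ratio $1/3-\epsilon$. Zhao et al. [17] studied this problem for items with arbitrary lifespans, but their small-memory algorithm is a heuristic.

| Objective | Ratio (in order) | Ratio (late data) | Space (late data) |
|---|---|---|---|
| Subadditive, delay below $D$ | $\alpha/2-\epsilon$ [8] | $\alpha/c-\epsilon$ | $O(cD^{1/c}\log\Delta)$ summaries |
| Diversity, delay below $D$ | $\zeta/5-\epsilon$ [3] | $\zeta/5-\epsilon$ | $O(k^2\log 2D\,\log\Delta)$ |
| Monotone submodular, cardinality, any order | $1/3-\epsilon$ [3, 11] | $1/8-\epsilon$ | $O(k\log\Delta)$ |
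| | | $1/3-\epsilon$ | $k^{O(1)}\log\Delta$ |
| Monotone submodular, $p$-matchoid, any order | $(1-\epsilon)/(8p)$ [7, 8] | $(1-\epsilon)/(28p)$ | $O(k\log\Delta)$ |
| | | $(1-\epsilon)/(8p)$ | $k^{O(1)}\log\Delta$ |

**Table 1:** Results for fixed $\epsilon$, on which the hidden constants and exponents depend. Here $c\ge2$ is an integer, $\alpha$ is the ratio of a deterministic insertion-only summary, and $\zeta$ is the ratio of an offline diversity algorithm.

*Roadmap.* Section 2 discusses earlier work. Section 3 gives a general reduction for bounded delay. Section 4 applies it to subadditive and diversity objectives and proves the lower bound. Section 5 develops a different structure for submodular objectives in arbitrary order.

## 2 RELATED WORK

*Maximization in timestamp order.* Epasto et al. [11] obtained ratio $1/3-\epsilon$ for monotone submodular maximization under a cardinality constraint. Borassi et al. [3] reduced the space to $O(k\log\Delta)$, and proved ratio $\alpha^2/2-\epsilon$ for subadditive objectives. Chen, Nguyen and Zhang [8] obtain $\alpha/2-\epsilon$ from any summary whose value never decreases, which one can arrange by remembering the best solution. They state this for submodular functions, but their argument uses only subadditivity. Krauthgamer and Reitblat [14] treat the estimation of subadditive functions. Better ratios for diversity are known in low-dimensional Euclidean space [12].

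*Asynchronous streams and expirations.* Tirthapura, Xu and Busch [16] studied sums and medians over windows with out-of-order timestamps. Section 3 splits a range of timestamps when its summary fills up. This idea comes from the histograms of Busch and Tirthapura [5] and from work on correlated aggregates [15]. Blank et al. [2] study streams in which each item announces its expiration time, and give algorithms for counting, sampling, diameter and $k$-center. They observe that smooth histograms do not seem to apply in that model.

*Submodular maximization with lifespans.* The closest work to Section 5 is that of Zhao et al. [17]. Under a cardinality constraint they obtain ratio $1/2-\epsilon$ with one summary for every possible lifespan, and $1/3-\epsilon$ while storing all active items. Their heuristic avoids this storage by rebuilding a missing summary from a neighbor and estimating the value of the forgotten data. We also copy neighboring solutions. What is new is an accounting scheme and a pruning rule that bound the accumulated loss and the space together.

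*Other tools.* We use the threshold rule of Badanidiyuru et al. [1] and a variant of the exchange rule of [6, 7]. Our lower bound embeds a chain of index problems, as introduced by Cormode, Dark and Konrad [9]. We prove the properties we need.

## 3 A GENERAL APPROACH FOR BOUNDED DELAY

At each step $T=1,2,\dots$, zero or more *items* arrive one after another. An item $x$ is an element of a ground set together with an integer timestamp $e(x)\ge1$. Let $X_t$ be the set of items that have arrived so far and have timestamp at least $t$. At step $T$, the window of length $w$ is $X_t$ for $t=\max(1,T-w+1)$. Our algorithms answer a query for any $t$, so they need not know $w$.

**Definition 3.1 (Delay).** *A stream has delay below $D$ if every item arriving at step $T$ satisfies $T-D<e(x)\le T$.*

Thus $D=1$ is the ordered case. We write $\mathrm{OPT}(X)$ for the best value of a feasible subset of $X$. As in [3], we know bounds $m$ and $M$ such that every nonzero $\mathrm{OPT}(X_t)$ lies in $[m,M]$, and we put $\Delta=\max(2,M/m)$. Throughout, $0<\epsilon\le1/2$. Space is counted in items and numbers, except in the lower bound, where it is counted in bits. Oracles are queried only on stored items and the arriving item.

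**Definition 3.2 (Detector).** *A detector is a deterministic insertion-only algorithm that starts in a quiet state. On each insertion it either stays quiet or fires. When it fires, it outputs a witness, which is a subset of its input.*

Fix an integer $c\ge2$ and let $s=\lceil D^{1/c}\rceil$. We keep a *frontier* $t^*$, initially $0$. Once $t^*>0$, we also keep a witness contained in $X_{t^*}$.

The query values above the frontier are divided among *cells*. A cell has an integer interval $[a,b]$, a level in $\{1,\dots,c\}$, and its own detector. It is *settled* at step $T$ if $b\le T-D+1$. From then on, every arriving item has timestamp at least $b$.

> **Algorithm 1.**
>
> *At the start of step $T$:*
> 1. If $s^{c-1}$ divides $T-1$, open the level-1 cell $[T,T+s^{c-1}-1]$.
> 2. While the two leftmost level-1 cells are settled, extend the first over the second and discard the second.
>
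> *When $x$ arrives,* feed it to each cell with $a\le e(x)$. If the cell fires:
>
> 3. If its level is $c$, propose the frontier $b$.
> 4. Otherwise propose the frontier $a$, freeze the detector's state from just before $x$, and replace the cell by children with fresh detectors. A settled level-1 cell gets one child of level $c$, with the same interval. Any other cell is cut into $s$ equal children of the next level. The children also process $x$.
> 5. If the proposal exceeds $t^*$, adopt it with its witness. Discard the cells with $b\le t^*$ and the frozen states that have no remaining descendant.

**Theorem 3.3.** *On a stream with delay below $D$, Algorithm 1 stores $O(cs)$ detector states and one witness. For every $t\le T$, either*

*(i) the stored witness is contained in $X_t$, or*

*(ii) we can identify at most $c$ stored quiet states whose inputs are disjoint and together contain $X_t$.*

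*Proof.* A cell of level $c$ either has $a=b$ or was settled when it was created. So all items fed to it have timestamp at least $b$. Items fed to any cell have timestamp at least $a$. Every proposal is therefore justified by its witness, and (i) holds for $t\le t^*$.

When a level-1 cell fires, all cells to its left are discarded. The remaining level-1 cells are thus contiguous, and line 2 is well defined. Each $t$ with $t^*<t\le T$ lies in exactly one cell $[a,b]$.

Every item of $X_a$ is in the input of this cell or of a frozen state of one of its ancestors. Indeed, a level-1 cell is opened before any such item arrives, and lines 2 and 4 preserve the property. There are at most $c$ of these states, and they received their items during disjoint parts of the stream. Since $X_t\subseteq X_a$, we obtain (ii).

It remains to count states. At most one level-1 cell is settled. The others have length $s^{c-1}\ge D/s$, start by step $T$, and end after $T-D+1$, so there are $O(s)$ of them. A fired cell with a remaining descendant has $a\le t^*<b$. Such cells are nested, so there are at most $c-1$ of them, and each has at most $s$ children. ∎

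## 4 APPLICATIONS AND THEIR LIMITS

### 4.1 Subadditive Objectives

Let $g$ be a nonnegative set function with $g(\emptyset)=0$ and $g(A\cup B)\le g(A)+g(B)$. We maximize $g$ over a downward closed family of feasible sets. An *$\alpha$-approximate summary* is an insertion-only algorithm that, on every input $A$, provides a feasible subset of $A$ of value at least $\alpha\,\mathrm{OPT}(A)$.

**Theorem 4.1.** *Suppose the problem has a deterministic $\alpha$-approximate summary. For every integer $c\ge2$, on streams with delay below $D$, we can maintain an $\frac{\alpha}{c(1+\epsilon)}$-approximation for all windows using $O(cD^{1/c}\epsilon^{-1}\log\Delta)$ summaries.*

*Proof.* For a threshold $\lambda$, let the summary fire when its solution has value above $\lambda$, with that solution as the witness. The input $A$ of a quiet state has $\mathrm{OPT}(A)\le\lambda/\alpha$.

In case (ii) of Theorem 3.3, an optimal solution for $X_t$ splits into at most $c$ feasible parts, each inside such an input. Hence $\mathrm{OPT}(X_t)\le c\lambda/\alpha$.

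Run Algorithm 1 for thresholds from $\alpha m/(2c)$ to $\alpha M/c$, spaced by factors of $1+\epsilon$. If $\mathrm{OPT}(X_t)>0$, take the largest threshold $\lambda<\alpha\,\mathrm{OPT}(X_t)/c$. Case (i) must hold for it, and its witness has the claimed value. ∎

We next show that the exponent $1/c$ cannot be improved, even by an algorithm designed for one known function.

Fix $c\ge1$ and $s\ge2$. Take a complete $s$-ary tree of depth $c$, with leaves numbered $1,\dots,s^c$ from left to right. For each internal node $u$ and each $i\in[s]$ there is an element $(u,i)$, which *reaches* the leaves below children $i,\dots,s$ of $u$. For each leaf $u$ there is an element $(u,1)$, which reaches only $u$. We call $u$ the *home* of $(u,i)$. The depth of an element is the depth of its home.

For a set $S$ of elements, let $g_j(S)$ be the number of depths at which some element of $S$ reaches leaf $j$. Let $g'_r(S)$ be the number of distinct homes of depth $r$ in $S$. Define
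$$g(S)=\max\Big\{\max_j g_j(S),\ \max_r g'_r(S)\Big\}.$$
This is a maximum of coverage functions, so it is monotone and subadditive. Also $g(S)\le|S|$. We impose the cardinality constraint $k=c+1$.

**Lemma 4.2.** *This problem has an exact deterministic summary with at most $(c+1)^2$ items.*

*Proof.* For each depth keep the first $c+1$ distinct homes seen. For each kept home, keep its element with the smallest $i$.

If some depth has $c+1$ homes, they give the largest possible value, $c+1$. Otherwise, every input element can be replaced by a stored element with the same home that reaches at least the same leaves. Such replacements do not decrease $g$. ∎

**Theorem 4.3.** *Let $c\ge1$, $w\ge D\ge2^c$ and $s=\lfloor D^{1/c}\rfloor$. Consider a randomized algorithm for this problem, with window length $w$, on streams with delay below $D$. Suppose that at each query, with probability at least $2/3$, it returns a feasible subset of the window whose value exceeds $\mathrm{OPT}/(c+1)$ whenever $\mathrm{OPT}>0$. Then it uses at least $s/(13c^2)$ bits.*

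*Proof.* For $a\in\{0,1\}^c$ we define a random stream. Let $u_0$ be the root. In round $r=1,\dots,c$:

- Choose $j_r\in[s]$ uniformly, and choose $B\in\{0,1\}^s$ uniformly subject to $B_{j_r}=a_r$.
- For each $i$ with $B_i=1$, in increasing order, present $(u_{r-1},i)$. Its timestamp is the number of the last leaf below child $i$ of $u_{r-1}$.
- Let $u_r$ be child $j_r$ of $u_{r-1}$.

Finally, present $(u_c,1)$ with timestamp $t$ equal to the number of the leaf $u_c$. All items arrive during step $s^c$, so the delay is below $D$. We query at the end of step $t+w-1$, when the window is $X_t$. It contains the last item and exactly those items of round $r$ with $i\ge j_r$.

If $a=1^c$, the window has $c+1$ elements of different depths reaching $t$, so its optimum is $c+1$. If $a=0^c$, its items from round $r$ reach only leaves that are below $u_{r-1}$ but not below $u_r$. No leaf is then reached from two depths, and each depth has at most one home, so the optimum is $1$. Consequently, the probability that the output has value at least $2$ differs by at least $1/3$ between these two cases.

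Let the algorithm use $R$ bits, and compare two vectors $a$ that differ only in coordinate $r$. Condition on the algorithm's random bits and on the rounds before $r$. The state $\Sigma$ after round $r$ is a function of that round's string $B$. The output is determined by $\Sigma$, by $j_r$, and by later choices that have the same distribution in both cases.

For uniform $B$, let $\delta_j$ be the total variation distance between the laws of $\Sigma$ given $B_j=0$ and given $B_j=1$. Pinsker's inequality gives $\delta_j^2\le2\ln2\cdot I(\Sigma;B_j)$. Since the bits of $B$ are independent, $\sum_jI(\Sigma;B_j)\le R$. The two output distributions are therefore at distance at most
$$\frac1s\sum_j\delta_j\le\sqrt{2\ln2\cdot R/s}.$$
Changing the $c$ coordinates one at a time yields $1/3\le c\sqrt{2\ln2\cdot R/s}$, so $R\ge s/(13c^2)$. ∎

For fixed $c\ge2$ and a fixed ratio strictly between $1/(c+1)$ and $1/c$, this problem thus has space complexity $D^{1/c}$, up to logarithmic factors. With polylogarithmically many summaries, the optimal worst-case loss is $\Theta(\log D/\log\log D)$.

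### 4.2 Diversity Objectives

Now the items are points of a metric space, and we choose $k$ of them to maximize a function $f$ with two properties.

1. Moving each point by at most $\mu$ changes $f$ by at most $2\mu$.
2. If all pairwise distances are at least $\mu$, then $f\ge\mu$.

By [3, Lemma 4.6], both hold for remote-edge, clique, tree, cycle, $t$-trees, $t$-cycles, star, bipartition, pseudoforest and matching, once each objective is divided by the number of distances it sums. Our detector is the summary of [3], with representatives chosen by timestamp.

**Theorem 4.4.** *Suppose $f$ has Properties 1 and 2 and an offline $\zeta$-approximation. On streams with delay below $D$, we can maintain a $(1-\epsilon)\zeta/5$-approximation for all windows with at least $k$ items, in space $O(k^2\epsilon^{-1}\log 2D\,\log\Delta)$. For remote-edge, $k^2$ can be replaced by $k$.*

*Proof.* Fix $\mu>0$. An item becomes a center, assigned to itself, if it is at distance at least $\mu$ from all centers. Otherwise it is assigned to a center within distance $\mu$. For each center, we keep the $k$ assigned items with the largest timestamps. The detector fires when it has $k$ centers, and outputs them.

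Apply Theorem 3.3 with $c=\max(2,\lceil\log_2D\rceil)$, so that $s\le2$. In case (i) we have a solution of value at least $\mu$.

In case (ii), the clusters of the quiet states are disjoint and cover $X_t$. If a cluster contains $j$ items of an optimal solution, then its $j$ latest items are stored and belong to $X_t$. Substituting them moves each point by at most $2\mu$. So the stored items of $X_t$ contain a solution of value at least $\mathrm{OPT}(X_t)-4\mu$, and we run the offline algorithm on them.

Among $O(\epsilon^{-1}\log\Delta)$ guesses, one satisfies $(1-\epsilon)\mathrm{OPT}(X_t)\le5\mu\le\mathrm{OPT}(X_t)$ whenever the optimum is positive. Both cases then give the claimed ratio. For remote-edge and this guess, no cluster contains two optimal points, so one item per center suffices. ∎

## 5 A REFINED APPROACH FOR SUBMODULAR OBJECTIVES

We now allow arbitrary timestamps in arbitrary order. Using expiration times as timestamps, this includes the models of [2, 17].

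Imagine running a greedy algorithm for every query value $t$. To save space, we let a range of query values abandon their solutions and adopt one made of more recent items. An instance for a smaller $t$ bounds what they have forgotten. By submodularity, the extra loss is at most that instance's gain since it last agreed with the adopted solution. We allow an adoption only when the adopted solution is valuable enough to pay for all losses so far. The difficulty is to show that enough adoptions are always affordable.

We first isolate what we need from the greedy algorithm.

**Definition 5.1 (Greedy certificate).** *A greedy certificate with step $\tau>0$ consists of:*

*(i) a set of records, each carrying one item, and a monotone submodular function $\Phi$ on finite sets of records, with $\Phi(\emptyset)=0$;*

*(ii) a relation "$H$ covers $x$" between sets of records and items, which remains true when records are added to $H$;*

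*(iii) a deterministic procedure that, given a chain $Z$ and an item $x$ not covered by $Z$, returns a record $r$ carrying $x$ such that $Z+r$ covers $x$ and $\Phi(Z+r)\ge\Phi(Z)+\tau$.*

*A chain is a sequence of records built from the empty sequence by appending outputs of this procedure. We must be able to evaluate $\Phi$ and the covering relation on chains.*

We call $\Phi(Z)$ the *value* of $Z$, and write $P\preceq Q$ if $P$ is a prefix of $Q$. Values strictly increase along a chain. So, of two prefixes of the same chain, the one of smaller value is a prefix of the other.

### 5.1 The Algorithm

Fix an integer $L\ge1$ and constants $\rho>1$ and $\beta\in(1/\rho,1)$. Put $\kappa=\beta\rho>1$ and $\gamma=\kappa/(\kappa-1)$.

We keep a frontier $t^*$, a chain $Z^*$ that answers queries $t\le t^*$, and an ordered forest. Each node $v$ of the forest has an integer interval $I_v$, a chain $Z_v$, and a prefix $O_v\preceq Z_v$ called its *origin*. Let
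$$o_v=\Phi(O_v),\qquad z_v=\Phi(Z_v)-\Phi(O_v).$$
Initially $t^*=0$, and there is one node, with interval $[1,\infty)$ and an empty chain. All chains are stored in a trie, together with the values of their prefixes.

For a node $u$ and a later sibling $v$, define the *floor* and the *price*
$$\varphi(u,v)=o_u+\frac{o_u-o_v}{\rho},\qquad \pi(u,v)=\varphi(u,v)+\beta z_u.$$
Let $u^+$ denote the next sibling of $u$. We abbreviate $\varphi(u)=\varphi(u,u^+)$ and $\pi(u)=\pi(u,u^+)$. Descendants are always proper descendants. A descendant $v$ of $u$ is *tall for $u$* if $\Phi(Z_v)\ge\pi(u)$.

To *pop* the first node of a sequence of siblings is to delete it and put its children in its place. Repeated pops delete nodes in preorder. A *bridge* with chain $Y$ is a new childless node whose chain and origin are both $Y$. Its interval is the union of the intervals of the nodes just deleted.

> **Algorithm 2.**
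>
> **Insert$(x)$**
> 1. For each node $v$ such that $\min I_v\le e(x)$ and $Z_v$ does not cover $x$, obtain the record $r$. If all of $I_v$ is at most $e(x)$, append $r$ to $Z_v$. Otherwise *split* $v$: move $[\min I_v,e(x)]$ to a new childless sibling just before $v$, with origin $O_v$ and chain $Z_v+r$.
> 2. If some node has $\Phi(Z_v)\ge L\tau$, take the last such $v$ in preorder. Set $Z^*=Z_v$ and $t^*=\max I_v$, and pop roots until $v$ has been popped.
> 3. Call Reduce on the sequence of roots.
>
> **Reduce(a sequence of siblings)**
>
> 4. While there are consecutive siblings $u,u',v$ with $\Phi(Z_v)\ge\pi(u,v)$: delete $u'$ and all descendants of $u$ and $u'$. Give $u$ one child, a bridge whose chain is the shortest prefix of $Z_v$ of value at least $\pi(u,v)$.
> 5. For each remaining $u$ that has a tall descendant, let $v$ be the last one in preorder. Let $Y$ be the shortest prefix of $Z_v$ of value at least $\pi(u)$.
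>    - (a) Pop all descendants of $u$ that precede $v$.
>    - (b) If $o_v\ge\pi(u)$, pop $v$ too. Otherwise *trim* $Z_v$ to its shortest prefix of value at least $o_v+\gamma z_u$, if there is one.
>    - (c) If anything was popped, make a bridge with chain $Y$ the first child of $u$.
> 6. For each $u$ in the sequence, call Reduce on its children.

Line 4 shortens the sequence, no operation of Reduce increases the number of nodes, and each recursive call is on a smaller forest. So Reduce terminates, in time polynomial in the size of the structure. It makes no oracle calls.

### 5.2 Correctness

We maintain four invariants.

- **(I1)** In preorder, the intervals are increasing and partition the integers above $t^*$. The items of $Z_v$ belong to $X_t$ for every $t\in I_v$.
- **(I2)** For each $v$ there is a set of records $H_v\supseteq Z_v$ that covers every item of $X_{\min I_v}$ and satisfies $\Phi(H_v)\le(1+\rho)o_v+\kappa z_v$.
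- **(I3)** If $u^+$ exists, then $O_{u^+}\preceq O_u$.
- **(I4)** If $u$ has a descendant $v$, then $u^+$ exists, $O_{u^+}\preceq O_v$, and $o_v\ge\varphi(u)$.

The sets $H_v$ appear only in the analysis. By (I1) and (I4), the node with the unbounded interval is the last root and has an empty chain. The next lemma explains the price.

**Lemma 5.2.** *Assume the invariants. Let $v$ be a later sibling of $u$, and let $Y$ be a chain with $O_v\preceq Y$. Then*
$$\Phi(H_u\cup Y)\le\Phi(Y)+\rho\,\pi(u,v).$$

*Proof.* By (I3), $O_v$ is contained in both $H_u$ and $Y$. Submodularity, monotonicity and (I2) give
$$\Phi(H_u\cup Y)\le\Phi(Y)+\Phi(H_u)-o_v\le\Phi(Y)+\rho o_u+(o_u-o_v)+\kappa z_u.$$
The last three terms sum to $\rho\,\pi(u,v)$. ∎

**Lemma 5.3.** *Algorithm 2 preserves (I1)–(I4).*

*Proof.* The invariants hold initially. We check each operation.

*Line 1.* If $Z_v$ covers $x$, so does $H_v$. When $r$ is appended to a chain, or to its copy in a split, add $r$ to the corresponding set $H_v$. By submodularity, the value of this set grows by no more than that of the chain. Since $\kappa>1$, (I2) holds. The upper part of a split interval need not cover $x$.

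Item $x$ is appended only for query values at most $e(x)$, so (I1) holds. A split creates an adjacent sibling with the same origin. It therefore changes no floor, and preserves (I3) and (I4).

*Pops and line 2.* Suppose a popped node $u$ has children. By (I4), its last child is childless and has an origin extending $O_{u^+}$. That child now gets $u^+$ as its next sibling, so (I3) holds. Every other node keeps its next sibling and gains no descendant, so (I4) holds. In line 2, the deleted intervals are exactly those passed by the frontier.

*Line 4.* Let $Y$ be the chain of the bridge. Both $Y$ and $O_v$ are prefixes of $Z_v$, and $o_v\le o_u\le\pi(u,v)\le\Phi(Y)$. Hence $O_v\preceq Y$.

The interval of the bridge lies between $I_u$ and $I_v$. So (I1) holds, and $H_u\cup Y$ covers the required items. Lemma 5.2 bounds the value of this set by $(1+\rho)\Phi(Y)$, which gives (I2). Invariant (I3) follows by transitivity.

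Now $u^+=v$, and (I4) holds for $u$ because $\Phi(Y)\ge\varphi(u,v)$. It holds for each ancestor of $u$ because $Y$ extends the origin of that ancestor's descendant $v$.

*Line 5, the bridge.* By (I4), $O_{u^+}$ is a prefix of $Z_v$, and its value is at most $\pi(u)$. Hence $O_{u^+}\preceq Y$. The interval of the bridge follows $I_u$ and ends no later than $I_v$. The argument for line 4 therefore gives (I1), (I2) and (I4).

For (I3), consider the next sibling of the bridge, if there is one. If $o_v<\pi(u)$, this sibling is $v$, and $O_v\preceq Y$. If $o_v\ge\pi(u)$, then $v$ had no descendants, since by (I4) they would also be tall for $u$. The sibling is then the node that followed $v$ after step (a). It is not tall, so its origin is a prefix of $Z_v$ of value below $\pi(u)$, and hence a prefix of $Y$.

*Line 5, the trim.* Let $Y'$ be the trimmed chain. It extends $O_v$, and $z=\Phi(Y')-o_v$ satisfies $(\kappa-1)z\ge\kappa z_u$. Replace $H_v$ by $H_u\cup Y'$, which covers the required items. By Lemma 5.2 and (I4),
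$$\Phi(H_u\cup Y')\le(o_v+z)+\rho\varphi(u)+\kappa z_u\le(1+\rho)o_v+\kappa z.$$
This is (I2). Trimming changes no origin or interval, so the other invariants are unaffected. ∎

### 5.3 Space

In this subsection we scale $\Phi$ so that $\tau=1$. Then $|Q|-|P|\le\Phi(Q)-\Phi(P)$ whenever $P\preceq Q$. A *list* is a nonempty suffix of a sequence of siblings.

**Lemma 5.4.** *After each insertion:*

*(i) No three consecutive siblings pass the test in line 4.*

*(ii) Each node $u$ with descendants has at most two exceptional children. The chain of each is at most $\pi(u)-o_{u^+}+\gamma z_u+1$ records longer than $O_{u^+}$. No other descendant is tall for $u$, and the other descendants make up the subtrees of at most two lists.*

*Proof.* Reduce works from the top down. Once line 4 finishes on a sequence, the members of that sequence, their chains and their origins do not change. This gives (i).

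For (ii), call exceptional the bridge made for $u$ in line 5, and also $v$ if it was not popped. The bridge uses a shortest prefix of value at least $\pi(u)$. A surviving $v$ has $o_v<\pi(u)$ and at most $\gamma z_u+1$ records beyond its origin. This proves the length bounds. Immediately after line 5, no other descendant is tall.

The recursive calls preserve this. Every chain they create or trim is a prefix of the chain of a node that is either deeper than the children of $u$, or is a child with at least two earlier siblings. Neither kind of node is exceptional.

Moreover, line 4 cannot apply with the exceptional bridge as its first node. The price would be at least $\pi(u)$, and the third child is not tall. So this bridge stays childless. The two lists are the children of $v$ and the nonexceptional children of $u$. ∎

Consider a list $u_1,\dots,u_n$. By (I3) and (I4), all chains in its subtrees extend $O_{u_n}$. The list *has span $h$* if all these chains have value less than $o_{u_n}+h$. Its *weight* is the number of nodes in its subtrees, plus the number of distinct prefixes of their chains that properly extend $O_{u_n}$.

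**Lemma 5.5.** *Let $q\ge1$ satisfy*
$$4(1+1/\rho)\,\beta^q<1-\beta.\tag{1}$$
*There is a constant $K=K(\rho,\beta,q)$ such that, after each insertion, every list with span $h\ge\beta$ has weight at most $Kh^q$.*

*Proof.* We use induction on the number of nodes in the subtrees. Write $o_i=o_{u_i}-o_{u_n}$ and $z_i=z_{u_i}$. Then $o_1\ge\dots\ge o_n=0$ and $o_i+z_i<h$. For $i\le n-2$, Lemma 5.4(i) says
$$z_{i+2}<(1+1/\rho)(o_i-o_{i+2})+\beta z_i.\tag{2}$$
When we sum (2), the origins telescope. Omitting terms with index above $n$, we get
$$(1-\beta)\sum_i z_i\le z_1+z_2+(1+1/\rho)(o_1+o_2)\le2(1+1/\rho)h.$$
Thus
$$\sum_i z_i\le Ch,\qquad\text{where } C=\frac{2(1+1/\rho)}{1-\beta}.\tag{3}$$

The right side of (2) is positive, and each of $z_i$ and $o_i-o_{i+2}$ is either $0$ or at least $1$. Hence $z_i+o_i-o_{i+2}\ge1$ for $i\le n-2$. Summing gives $n\le(C+2)h+2$.

The nodes $u_i$ and their chains contribute at most $n+h+\sum_iz_i$ to the weight. If $u_i$ has descendants, put
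$$a_i=\pi(u_i)-o_{u_{i+1}}\le2(o_i-o_{i+1})+z_i.$$
Its exceptional children and their chains contribute at most $2(a_i+\gamma z_i+2)$ more. Each of its at most two lists contributes its own weight, plus at most $a_i$ prefixes leading from $O_{u_{i+1}}$ to the last origin of that list.

By (3) and the bound on $n$, all contributions other than the weights of these lists total at most $A(h+1)$, for a constant $A=A(\rho,\beta)$. Since $h\ge\beta$, this is at most $2A(h/\beta)^q$.

In one of these lists below $u_i$, origins have value at least $\varphi(u_i)$, and chains have value less than $\varphi(u_i)+\beta z_i$. Such a list can exist only if $z_i>0$, that is, $z_i\ge1$. It then has span $\beta z_i\ge\beta$. By induction and (3), these lists have total weight at most
$$2K\sum_i(\beta z_i)^q\le2K\beta^qh^{q-1}\sum_iz_i\le\eta Kh^q,\qquad\text{where }\eta=2C\beta^q.$$
Condition (1) says that $\eta<1$. Taking $K=2A\beta^{-q}/(1-\eta)$ completes the induction. ∎

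**Theorem 5.6 (Greedy certificates in arbitrary order).** *Fix $\rho>1$, $\beta\in(1/\rho,1)$ and $q\ge1$ satisfying (1). For any greedy certificate with step $\tau$ and any arrival order, Algorithm 2 stores $O(L^q)$ records and numbers. For every $t$ it provides a chain $Z$ of at most $L$ records, with items in $X_t$, such that either*

*(i) $\Phi(Z)\ge L\tau$, or*

*(ii) some set $H$ covers every item of $X_t$ and satisfies $\Phi(H)\le(1+\rho)\Phi(Z)$.*

*Proof.* Between insertions, all chains in the forest have value below $L\tau$, and hence at most $L-1$ records. So $Z^*$ has at most $L$ records.

For $t\le t^*$, return $Z^*$, which satisfies (i). Otherwise return the chain of the node whose interval contains $t$. Since $\kappa<\rho$, (I1) and (I2) give (ii).

After scaling, the list of all roots has span $L$, and its last origin is empty. Lemma 5.5 therefore bounds the sizes of both the forest and the trie. ∎

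We use two settings of the parameters.

- *Linear space:* $\rho=6$, $\beta=0.17$ and $q=1$. The left side of (1) is below $0.8$, and the right side is $0.83$.
- *Small loss:* $\rho=1+\epsilon$, $\beta=\frac{1+\epsilon/2}{1+\epsilon}$ and $q=q_\epsilon=\frac3\epsilon\ln\frac{24}\epsilon$. Here $1-\beta\ge\epsilon/3$, and the left side of (1) is below $8e^{-q\epsilon/3}=\epsilon/3$.

### 5.4 Cardinality and Matchoid Constraints

Let $g$ be monotone and submodular, with $g(\emptyset)=0$. Write $g(x\mid H)=g(H+x)-g(H)$. We evaluate $g$ on items or records through their underlying elements.

**Corollary 5.7.** *For monotone submodular maximization under a cardinality constraint $k$, in arbitrary arrival order, there are deterministic algorithms that maintain, for all windows,*

- *ratio $1/8-\epsilon$ in space $O(k\epsilon^{-1}\log\Delta)$;*
- *ratio $1/3-\epsilon$ in space $O_\epsilon(k^{q_\epsilon}\log\Delta)$.*

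*Proof.* Let records be items, let $\Phi=g$, and say that $H$ covers $x$ if $g(x\mid H)<\tau$. This is a greedy certificate. Apply Theorem 5.6 with $L=k$, so that the returned chain $Z$ is feasible. Either $g(Z)\ge k\tau$, or
$$\mathrm{OPT}(X_t)\le g(H)+k\tau\le(1+\rho)g(Z)+k\tau.$$
If $k\tau\le\mathrm{OPT}(X_t)/(2+\rho)$, then $g(Z)\ge k\tau$ in both cases.

Among $O(\epsilon^{-1}\log\Delta)$ guesses of $\tau$, one satisfies this inequality and is within a factor $1+\epsilon$ of equality. Returning the best chain over all guesses gives ratio $\frac1{(2+\rho)(1+\epsilon)}$. The two settings of the parameters give the two claims. ∎

A *$p$-matchoid* is given by matroids $\mathcal M_\ell$ on subsets $V_\ell$ of the ground set, with each element in at most $p$ of the subsets. A set is feasible if its intersection with each $V_\ell$ is independent in $\mathcal M_\ell$. We assume independence oracles and a known bound $k$ on the size of a feasible set. Items that are infeasible on their own are discarded.

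**Corollary 5.8.** *For monotone submodular maximization under a $p$-matchoid constraint, in arbitrary arrival order, there are deterministic algorithms that maintain, for all windows,*

- *ratio $(1-\epsilon)/(28p)$ in space $O(k\epsilon^{-1}\log\Delta)$;*
- *ratio $(1-\epsilon)/(8p)$ in space $O_\epsilon(k^{q_{\epsilon/2}}\log\Delta)$.*

*Proof.* A record is an item with a positive weight. For a set $H$ of records, let $H_\ell^y$ be the set of elements of $V_\ell$ that occur in $H$ with weight greater than $y$. Define
$$\Phi(H)=g(H)+2\sum_\ell\int_0^\infty\mathrm{rank}_\ell(H_\ell^y)\,dy.$$
This function is monotone and submodular, because $g$ and the rank functions are.

For $x\in V_\ell$, the values $y\ge0$ for which $H^y_\ell$ spans $x$ form an initial interval. Let $\theta_\ell(x,H)$ be its length, and let $\theta(x,H)=\sum_{\ell:x\in V_\ell}\theta_\ell(x,H)$. Say that $H$ covers $x$ if
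$$g(x\mid H)<\tau+2\theta(x,H).$$
Adding records preserves this relation.

If a chain $Z$ does not cover $x$, append $x$ with weight $y_x=g(x\mid Z)$. Afterwards $x$ is covered. Writing $\theta=\theta(x,Z)$, we have $y_x\ge\tau+2\theta$. The value of the chain grows by
$$y_x+2\sum_{\ell:x\in V_\ell}\big(y_x-\theta_\ell(x,Z)\big)\le(2p+1)y_x-2\theta\le4p\,(y_x-\theta).\tag{4}$$
The left side is at least $\tau$, so we have a greedy certificate.

*Extracting a solution.* Scan a chain while maintaining a feasible set $S$. Add each new $x$ to $S$. In each matroid where this creates a circuit, select a lightest element of the circuit other than $x$. Then remove all selected elements, which restores feasibility.

The rest of a circuit spans $x$. So the element selected for $\mathcal M_\ell$ has weight at most $\theta_\ell(x,Z')$, where $Z'$ is the part of the chain before $x$. The weight of $S$ therefore grows by at least $y_x-\theta(x,Z')$. By (4), its final weight is at least $\Phi(Z)/(4p)$. Each weight is a marginal value with respect to all earlier records, so by submodularity $g(S)\ge\Phi(Z)/(4p)$.

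*Bounding the optimum.* Suppose $H$ covers $X_t$, and let $S^*\subseteq X_t$ be optimal. For each $\ell$ and $y$, the set $H_\ell^y$ spans at most $\mathrm{rank}_\ell(H_\ell^y)$ elements of $S^*\cap V_\ell$. Hence
$$g(S^*)\le g(H)+k\tau+2\sum_{x\in S^*}\theta(x,H)\le\Phi(H)+k\tau.$$

Take $L=\lceil2k/\epsilon\rceil$. Among $O(\log\Delta)$ guesses of $\tau$, one has $\frac\epsilon2\mathrm{OPT}(X_t)\le k\tau\le\epsilon\,\mathrm{OPT}(X_t)$. In both cases of Theorem 5.6, this guess gives $\Phi(Z)\ge(1-\epsilon)\mathrm{OPT}(X_t)/(1+\rho)$. The ratio is therefore $\frac{1-\epsilon}{4p(1+\rho)}$. The linear-space setting gives the first claim. The small-loss setting, with $\epsilon/2$ in place of $\epsilon$, gives the second. ∎

## 6 CONCLUSION

In timestamp order, subadditivity alone gives a constant-factor reduction from sliding windows to insertion-only streams, and submodularity improves the constant. With late data the difference is much larger. A constant ratio can require space polynomial in the delay for a subadditive objective. For a monotone submodular objective under a cardinality constraint, space $O(k\log\Delta)$ suffices in any order.

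We have not shown that our submodular ratios are optimal. The barrier of $1/2$ for insertion-only streams [13] applies here too, which leaves a gap. It is also open whether ratio $1/3-\epsilon$ is possible in arbitrary order with space linear in $k$, and whether greedy certificates can be adapted to non-monotone objectives.
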